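# A Per-Visit Proof of the Truncation Guarantee for Routing with Probabilistic Customers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the Vehicle Routing Problem with Probabilistic Customers (VRP-PC), in which $n$ customers request service independently and vehicles bypass those who do not. Lagos, Klapp and Toriello approximate a route's expected cost by discarding the arcs that bypass $k$ or more planned visits. Their main theorem bounds the resulting loss of optimality by an explicit quantity $\delta_k$, both for the integer problem and for its set partitioning relaxations. As in their model, costs are non-negative and a route makes at most $n$ customer visits.

We give a simpler proof of this theorem, with the same constant. Truncation loses at most $\delta_k/n$ per planned visit, and every feasible solution, fractional or integral, makes exactly $n$ visits. This removes the interchange of summations in the original argument, a step that is not valid as printed. The per-visit bound also gives a pricing rule that solves the relaxation to within $\delta_k$ while keeping exact costs in the master problem.

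**Keywords:** vehicle routing; *a priori* optimization; truncation error; column generation

## 1 Introduction

In *a priori* routing, the order of visits is fixed before anyone knows which visits will be needed; see [3] for a survey. Because absent customers are bypassed, any two stops of a planned route may end up adjacent. A route's expected cost therefore involves all pairs of its stops, which makes routes difficult to price by dynamic programming.

For the VRP-PC, Lagos, Klapp and Toriello [8] keep only the pairs that are at most $k$ positions apart. Their central result [8, Theorem 3] says that optimizing this truncated objective gives a lower bound and a feasible solution whose values differ by at most $\delta_k$. This note proves that result from a single estimate on individual routes.

### 1.1 Applications of the Guarantee

The quantity $\delta_k$ depends only on $k$ and the instance data, so the theorem tells a planner in advance what truncation depth suffices for a given tolerance. It underlies the guarantee for the Updating Cost Algorithm of [8], whose master problem uses truncated costs. Their Fixed Cost Algorithm (FCA) truncates only when pricing, and its analysis depends on the same error term.

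### 1.2 Contribution

The proof in [8] is already short. Its delicate part is combining the errors of routes of different lengths. We avoid this part by dividing each route's error by its number of visits. Specifically:

1. We prove both parts of [8, Theorem 3], with the same $\delta_k$ and no additional hypothesis. We do not interchange the sums over routes and arc lengths, bound the number of routes, or distinguish cases.
2. We show by example that the interchange in [8] fails as printed. The direct repair adds a case distinction, which our proof also avoids.
3. As a by-product, we modify the pricing rule of FCA so that its additive gap for the linear relaxation no longer carries a factor for the number of routes.

Section 2 gives the definitions, and Section 3.1 contains the entire proof. Section 3.2 treats FCA, Section 4 compares the two proofs, and Section 5 concludes.

### 1.3 Literature Review

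The expected cost formula for an *a priori* tour is due to Jaillet [7], and heterogeneous probabilities are studied in [1]. Approximate evaluations of this formula have long been used in heuristics [2, 3, 10]. The route relaxations below come from $k$-cycle elimination [6].

The closest work is [8], which has the only earlier proof of the theorem that we know. The model, the statement, the constant $\delta_k$, the term count that opens Lemma 1 and the standard comparison of minimizers in Theorem 2 all appear there. What we change is the passage from one route to a whole solution. Our numbering and comments refer to the manuscript of March 28, 2019; we have not examined later versions.

Spreading a column's cost over the rows it covers is a classical device, as in Chvátal's analysis of greedy set covering [4]. Deriving bounds from nearly feasible dual solutions is also standard in column generation [9]; see [5] for vehicle routing. Proposition 3 is an instance of that idea.

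## 2 Model Formulation and Preliminaries

We use the model and notation of [8].

### 2.1 Routes and Set Partitioning

Let $C=\{1,\dots,n\}$ be the customers, and let $0$ and $n+1$ be copies of the depot. A route $r$ is a sequence
$$r(0)=0,\qquad r(1),\dots,r(n_r)\in C,\qquad r(n_r+1)=n+1,$$
with $1\le n_r\le n$. Customers may repeat, and the limit of $n$ visits applies in that case too [8, Section 2.2]. If $\alpha_r^i$ counts the visits of $r$ to customer $i$, then $n_r=\sum_{i\in C}\alpha_r^i$.

Write $R_k$ for the routes that meet the instance's side constraints, such as capacities and time windows, and have no cycle of length $k$ or less. Thus $R_1\supseteq\dots\supseteq R_n$, and $R_n$ consists of the feasible elementary routes. Unlabeled sums over $r$ range over $R_1$.

A *solution* is a vector $y\ge0$ with $\sum_r\alpha_r^iy_r=1$ for all $i\in C$. Adding these $n$ equations gives
$$\sum_r n_r\,y_r=n. \tag{1}$$

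### 2.2 Expected and Truncated Costs

Arc costs satisfy $c_{ij}\ge0$ and $c_{ii}=0$. Customer $i$ is present independently with probability $p_i\in(0,1]$, and $p_0=p_{n+1}=1$. Repeated visits count as independent copies of a customer, and a route with nobody present costs nothing.

A vehicle drives directly between two planned stops exactly when both are present and all stops between them are absent. For $1\le\ell\le n_r$, the arcs that advance $\ell$ positions therefore have total expected cost
$$H_r^\ell=\sum_{i=0}^{n_r-\ell+1}p_{r(i)}\,p_{r(i+\ell)}\,c_{r(i),r(i+\ell)}\prod_{j=i+1}^{i+\ell-1}\bigl(1-p_{r(j)}\bigr). \tag{2}$$
The expected cost and its truncation at depth $k\in\{1,\dots,n\}$ are
$$\mathbb E(c_r)=\sum_{\ell=1}^{n_r}H_r^\ell,\qquad E^k(c_r)=\sum_{\ell=1}^{\min\{k,n_r\}}H_r^\ell .$$
The VRP-PC minimizes $\sum_r y_r\mathbb E(c_r)$ over binary solutions supported on $R_n$. Its relaxation minimizes the same objective over all solutions supported on $R_k$, and has value $f(R_k)$. We assume that the problems we optimize are feasible.

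Finally, let $\hat p=\max_{i\in C}p_i$ and $\check p=\min_{i\in C}p_i$, and define
$$\hat c=\max_{i,j\in C}\max\Bigl\{c_{ij},\ \frac{c_{0i}}{p_i},\ \frac{c_{i,n+1}}{p_i}\Bigr\},\qquad
\delta_k=\hat c\,\hat p^2\sum_{\ell=k+1}^{n}(n-\ell+2)(1-\check p)^{\ell-1}.$$
Every arc $(u,v)$ in (2) has a customer as at least one endpoint, so
$$p_up_vc_{uv}\le\hat c\,\hat p^2. \tag{3}$$
Indeed, the left side is at most $p_up_v\hat c$ for two customers, and at most $p_i^2\hat c$ for customer $i$ and the depot.

## 3 Gap Guarantees for VRP-PC

### 3.1 Optimizing with Truncated Costs

We begin with the error per visit.

**Lemma 1.** *For every route $r\in R_1$ and every $k\in\{1,\dots,n\}$,*
$$0\le\mathbb E(c_r)-E^k(c_r)\le n_r\,\frac{\delta_k}{n}.$$

*Proof.* By (3), each of the $n_r-\ell+2$ terms of $H_r^\ell$ lies between $0$ and $\hat c\hat p^2(1-\check p)^{\ell-1}$. Hence
$$0\le\frac{\mathbb E(c_r)-E^k(c_r)}{n_r}\le\hat c\,\hat p^2\sum_{\ell=k+1}^{n_r}\Bigl(1-\frac{\ell-2}{n_r}\Bigr)(1-\check p)^{\ell-1}.$$
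Replace $n_r$ by $n$ on the right. No summand decreases, because $\ell\ge2$, and the new summands are non-negative, because $\ell\le n$. The result is $\delta_k/n$. □

Since every solution makes $n$ visits, the theorem follows.

**Theorem 2** ([8, Theorem 3]). *Let $k\in\{1,\dots,n\}$, and let $y^k$ minimize $\sum_r y_rE^k(c_r)$ over the solutions supported on $R_k$. Then*
$$\sum_{r}y_r^kE^k(c_r)\le f(R_k)\le\sum_{r}y_r^k\,\mathbb E(c_r)\le\sum_{r}y_r^kE^k(c_r)+\delta_k .$$
*Likewise, let $R^*$ and $\bar R^k$ be optimal route sets for the VRP-PC under the objectives $\mathbb E$ and $E^k$, respectively. Then*
$$\sum_{r\in\bar R^k}E^k(c_r)\le\sum_{r\in R^*}\mathbb E(c_r)\le\sum_{r\in\bar R^k}\mathbb E(c_r)\le\sum_{r\in\bar R^k}E^k(c_r)+\delta_k .$$

*Proof.* In either setting, let $y$ minimize the truncated cost and $y^*$ the expected cost over the same set of solutions. Then
$$\sum_r y_rE^k(c_r)\le\sum_r y_r^*E^k(c_r)\le\sum_r y_r^*\,\mathbb E(c_r)\le\sum_r y_r\mathbb E(c_r)\le\sum_r y_rE^k(c_r)+\frac{\delta_k}{n}\sum_r n_ry_r .$$
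The first and third inequalities hold by optimality, and the other two by Lemma 1. By (1), the final term is $\delta_k$. □

### 3.2 Optimizing with Exact Costs

This subsection gives further uses of Lemma 1. Consider a restricted master problem, that is, the relaxation over a subset of the routes, with exact costs. Let $\rho$ be an optimal dual solution, and write $\rho(r)=\sum_{i\in C}\alpha_r^i\rho_i$.

FCA finds a route $\tilde r$ minimizing $E^k(c_r)-\rho(r)$ over $R_k$, for depths $k$ increasing to some $K$. It stops in one of two ways. If the minimum is non-negative, then all routes of $R_K\subseteq R_k$ have non-negative exact reduced cost. Otherwise it stops at $k=K$ with $\mathbb E(c_{\tilde r})\ge\rho(\tilde r)$, and for every $r\in R_K$ Lemma 1 gives
$$\mathbb E(c_r)-\rho(r)\ge E^K(c_{\tilde r})-\rho(\tilde r)\ge E^K(c_{\tilde r})-\mathbb E(c_{\tilde r})\ge-\delta_K .$$
This recovers [8, Theorem 7] by the argument given there. At fixed depth $K$, it leads to the gap $\delta_K\sum_r y_r^*$, where $y^*$ attains $f(R_K)$ [8, Corollary 8].

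Our error bound is linear in the visit counts, so it can be absorbed into the dual prices. Doing so removes the factor $\sum_r y_r^*$.

**Proposition 3.** *Fix $K\in\{1,\dots,n\}$, and start from a feasible restricted master with exact costs and routes in $R_K$. At each iteration, solve*
$$\min_{r\in R_K}\Bigl\{E^K(c_r)-\sum_{i\in C}\alpha_r^i\Bigl(\rho_i-\frac{\delta_K}{n}\Bigr)\Bigr\}. \tag{4}$$
*Add a minimizer if its value is negative, and stop otherwise. This procedure terminates, and the final master value $z$ satisfies $f(R_K)\le z\le f(R_K)+\delta_K$.*

*Proof.* By Lemma 1, the expression in braces is at least $\mathbb E(c_r)-\rho(r)$. Every added route thus has negative exact reduced cost and is new to the master. Since $R_K$ is finite, the procedure stops, and $z\ge f(R_K)$ by feasibility.

At termination, $\rho(r)\le E^K(c_r)+n_r\delta_K/n$ for all $r\in R_K$. Let $y^*$ attain $f(R_K)$. Strong duality, (1) and Lemma 1 give
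$$z=\sum_{i\in C}\rho_i=\sum_r y_r^*\rho(r)\le\sum_r y_r^*E^K(c_r)+\delta_K\le f(R_K)+\delta_K.\qquad\square$$

Problem (4) is the pricing problem of [8] with shifted multipliers, so the same dynamic program solves it.

## 4 Comparison and Examples

### 4.1 The Original Argument

The proof of [8, Lemma 2] starts from the same term count as Lemma 1. It then sums over routes and interchanges the summations:
$$\sum_r y_r\sum_{\ell=k+1}^{n_r}(n_r-\ell+2)(1-\check p)^{\ell-1}\le\sum_{\ell=k+1}^{n}(1-\check p)^{\ell-1}\sum_r y_r(n_r-\ell+2). \tag{5}$$
Each inner sum on the right is bounded using both (1) and the inequality $\sum_r y_r\ge1$.

Extending the range of $\ell$ introduces negative terms for short routes, and (5) can fail. Take $n=4$, $k=2$, all customer probabilities equal to $1/2$, and four single-customer routes. The left side is $0$ and the right side is $-1/2$.

One can repair the step by restricting the inner sum to routes with $n_r\ge\ell$. Their total weight $w_\ell$ may be less than one, so there are two cases. If $w_\ell\ge1$, bound the sum by $n-(\ell-2)w_\ell$. If $w_\ell<1$, bound it by $(n-\ell+2)w_\ell$. Either bound is at most $n-\ell+2$.

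In Section 3.1, the index $\ell$ is eliminated before any routes are combined. The interchange, the inequality $\sum_r y_r\ge1$ and both cases are therefore unnecessary.

### 4.2 A Tight Instance

Let all customers have probability $p\in[1/2,1)$. Give cost $1$ to arcs between distinct customers and cost $p$ to arcs between a customer and the depot, with no side constraints. These costs satisfy the triangle inequality, and $\hat c=1$. On an elementary route through all $n$ customers, every term of $H_r^\ell$ equals $p^2(1-p)^{\ell-1}$. The truncation error is then exactly $\delta_k$, so the rate $\delta_k/n$ in Lemma 1 cannot be lowered in general.

## 5 Conclusions

We have derived the guarantee of Lagos, Klapp and Toriello from two facts: truncation loses at most $\delta_k/n$ per visit, and a solution makes $n$ visits. The proof uses feasibility only through $y\ge0$ and (1). It therefore applies unchanged when fleet limits, branching decisions or cuts restrict the set of solutions.

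Proposition 3 improves a worst-case bound by changing the pricing rule. We have not tested whether this change also helps computationally.

## References

[1] O. Berman and D. Simchi-Levi, *Finding the optimal a priori tour and location of a traveling salesman with nonhomogeneous customers*, Transportation Science **22** (1988), no. 2, 148–154.

[2] J. Branke and M. Guntsch, *Solving the probabilistic TSP with ant colony optimization*, Journal of Mathematical Modelling and Algorithms **3** (2005), no. 4, 403–425.

[3] A. M. Campbell and B. W. Thomas, *Challenges and advances in a priori routing*, The Vehicle Routing Problem: Latest Advances and New Challenges, Springer, 2008, pp. 123–142.

[4] V. Chvátal, *A greedy heuristic for the set-covering problem*, Mathematics of Operations Research **4** (1979), no. 3, 233–235.

[5] R. Fukasawa and L. Poirrier, *Numerically safe lower bounds for the capacitated vehicle routing problem*, INFORMS Journal on Computing (2017), doi:10.1287/ijoc.2017.0747.

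[6] S. Irnich and D. Villeneuve, *The shortest-path problem with resource constraints and $k$-cycle elimination for $k\ge3$*, INFORMS Journal on Computing **18** (2006), 391–406.

[7] P. Jaillet, *A priori solution of a traveling salesman problem in which a random subset of the customers are visited*, Operations Research **36** (1988), no. 6, 929–936.

[8] F. Lagos, M. A. Klapp, and A. Toriello, *Branch-and-price for routing with probabilistic customers*, manuscript, March 28, 2019; see also optimization-online.org/2017/12/6364/.

[9] M. E. Lübbecke and J. Desrosiers, *Selected topics in column generation*, Operations Research **53** (2005), no. 6, 1007–1023.

[10] H. Tang and E. Miller-Hooks, *Approximate procedures for probabilistic traveling salesperson problem*, Transportation Research Record (2004), no. 1882, 27–36.
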